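# From Contact to Exact Matching of Nonlinear Moments: Analytic Lifts and Finite Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear moment was recently redefined as a contact class, which retains only Taylor coefficients. For smooth systems these coefficients do not determine the response, and even for polynomial systems they may form a divergent series. We show that for analytic systems they nevertheless yield exact moment matching. The results are local and assume a nonresonance condition on the real parts of the eigenvalues. It holds whenever the spectral ratio $k$ is infinite and, for each exosystem, for almost every linearization of the system. No stability is required.

First, all analytic relations satisfied by the formal solution of the invariance equation hold identically on an auxiliary analytic system, and hence on true solutions of any prescribed finite smoothness. Second, for polynomial data finitely many coefficients suffice. Suppose that the system has $n$ states, the data have degree at most $d$, and no eigenvalue of the system is a rational combination of eigenvalues of the exosystem. Then a relation of degree at most $d$ that holds beyond order $(n^2+1)^{n^2}d^{n+1}$ holds to all orders, and the exponent $n+1$ is optimal. Consequently, matching of contact classes is equivalent to exact matching for analytic systems with $k=\infty$, and for nonresonant polynomial systems once $k$ exceeds a threshold that depends only on the dimensions and the degree.

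**Key words.** moment matching, invariance equation, contact class, center manifold, divergent series, Artin approximation, multiplicity estimate

**MSC codes.** 34C45, 34C20, 37D10, 13B40, 93B11, 93C10

## 1. Introduction

For a linear system $\dot x=Ax+Bu$, $y=Cx$ driven by an exosystem $\dot\omega=S\omega$, $u=L\omega$, moment matching is a finite computation with an exact consequence. If $A$ and $S$ have no common eigenvalue, one solves $A\Pi+BL=\Pi S$ and compares $C\Pi$ with the corresponding matrix of a model. When the two agree, the system and the model produce the same output on their invariant subspaces [3].

For a nonlinear system with output map $h$, the matrix $\Pi$ is replaced by a solution $\pi$ of the invariance equation. A model matches the system if $h\circ\pi=\bar h\circ\bar\pi$ for some pair of solutions [3]. We call this *exact matching*. The functions involved can rarely be computed and need not be unique. Park, Jang, Astolfi, Shim, and Lee [15] proved that, under a spectral gap called the strip condition, any two $\mathcal C^1$ solutions differ by $O(\|\omega\|^b)$ for every $b$ below a spectral ratio $k$. They define the moment as the resulting contact class, so that matching becomes a comparison of Taylor coefficients. Exact matching implies matching of the classes, and they note that the converse fails in general [15, Remark 5.9].

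The difference matters even when $k=\infty$. Consider a sinusoid of arbitrary small frequency driving a bilinear system:
$$
\dot\omega_1=-\omega_3\omega_2,\quad \dot\omega_2=\omega_3\omega_1,\quad \dot\omega_3=0,\quad u=2\omega_1;\qquad \dot x=-x+u+xu .
$$
Since $\|\omega\|$ is conserved, a flat difference between two moments is a steady-state error that does not decay. The identity theorem for analytic functions cannot exclude such an error, because the formal solution diverges. Indeed, with $\zeta=\omega_1+i\omega_2$, the coefficient of $\zeta^j\bar\zeta^0$ in that solution is $\prod_{m=1}^j(1+im\omega_3)^{-1}$, which has radius of convergence $1/j$.

We therefore ask two questions.

- *If two analytic systems have the same formal moment, do they match exactly?*
- *For polynomial systems, how many coefficients have to be compared?*

The same questions arise in output regulation, where exact regulation [10] is approximated by canceling the steady-state error up to a finite order [9]. Classical invariant manifold theory does not answer them: center manifolds of analytic vector fields may differ by flat terms [19] and may fail to be $\mathcal C^\infty$ [22]. For invariant curves, quasi-analyticity results have been obtained by multisummation [17], a one-variable method. The theorems of Artin [2], Płoski [16], and Tougeron [21] replace a formal solution of analytic equations by an analytic or smooth one, but the replacement need not satisfy a differential equation.

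The second question asks for a multiplicity estimate. At a regular point of a polynomial vector field, the vanishing order of a polynomial along a trajectory is bounded in terms of the dimension and the degrees [7, 4]. At an equilibrium no such bound holds in general. The estimates of Nesterenko [14] and Binyamini [4] at an equilibrium concern analytic invariant curves with the D-property, and they contain a constant that depends on the curve. Here the invariant manifold is formal, has arbitrary dimension, and may lie in a proper algebraic set.

This paper answers both questions under a nonresonance condition (Definition 2.2) that covers the whole case $k=\infty$ and almost every case with $k<\infty$. Theorem 3.2 constructs an analytic system, called a lift, on which all analytic relations of the formal solution hold identically. The invariant manifold need not be attracting and need not be a center manifold. Theorem 4.1 bounds the order to which a polynomial can vanish on the formal solution of a polynomial system without vanishing identically. Under a rational independence condition, the bound is explicit and depends neither on the coefficients nor on the dimension of the exosystem. Theorem 5.1 combines the two results: for nonresonant polynomial systems, a sufficiently high finite order of contact forces exact matching.

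Section 2 fixes the setting. Section 3 constructs the lift, and Section 4 proves the multiplicity estimate. Section 5 derives the consequences for moments, Section 6 gives examples, and Section 7 concludes. Technical proofs are in the appendices.

**Notation.** Maps are germs at the origin, and analytic means real analytic. For a matrix $S$, $\Lambda(S)$ is the set of finite sums of its eigenvalues, with repetitions and the empty sum allowed. The rings of convergent and formal real power series in $(\omega,x)$ are $\mathcal O$ and $\hat{\mathcal O}$. Subscripts indicate other variables, and $\mathfrak m$ is the maximal ideal of the ring in use. The lowest degree occurring in a series is its order, written $\operatorname{ord}$. Vector fields are identified with derivations, and $\xi^x$ is the $x$-component of $\xi$. We use Nakayama's lemma, the Artin–Rees lemma, Krull's intersection theorem, and flatness of completion as in [13].

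## 2. Preliminaries and problem formulation

Consider the system and the exosystem
$$
\dot x=f(x,u),\quad y=h(x);\qquad \dot\omega=s(\omega),\quad u=l(\omega), \tag{2.1}
$$
where $x\in\mathbb R^n$, $\omega\in\mathbb R^\nu$, and all maps vanish at the origin. Put $F(\omega,x):=f(x,l(\omega))$, $A:=D_xF(0,0)$, and $S:=Ds(0)$. The cascade is the vector field $X:=(s,F)$, and the invariance equation is
$$
D\pi(\omega)s(\omega)=F(\omega,\pi(\omega)),\qquad \pi(0)=0. \tag{2.2}
$$

On homogeneous polynomials of degree $j\ge0$, the homological operator $p\mapsto Dp\,S\omega-Ap$ has the eigenvalues $\lambda_1+\dots+\lambda_j-\mu$, with $\lambda_i\in\sigma(S)$ and $\mu\in\sigma(A)$. If $\sigma(A)\cap\Lambda(S)=\varnothing$, then (2.2) has a unique formal solution $\hat q$, and every $\mathcal C^N$ solution has the same Taylor polynomial of degree $N$ as $\hat q$ [15, Theorem 2.3 and Proposition 2.4]. We call $h\circ\hat q$ the *formal moment*. The same degree-by-degree recursion gives the following fact.

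**Lemma 2.1.** *Let a formal vector field in $(\omega,x)$ vanish at the origin and have linear part $\left[\begin{smallmatrix}S'&*\\0&A'\end{smallmatrix}\right]$, with $\sigma(A')\cap\Lambda(S')=\varnothing$. Then it has exactly one formal invariant graph $x=p(\omega)$ with $\operatorname{ord}p\ge2$.*

For hyperbolic $A$, the spectral ratio is
$$
k:=\min\{\operatorname{Re}\mu/\operatorname{Re}\lambda:\ \mu\in\sigma(A),\ \lambda\in\sigma(S),\ \operatorname{Re}\mu\operatorname{Re}\lambda>0\},
$$
with $\min\varnothing=\infty$. The strip condition says that $A$ is hyperbolic and $k>1$.

Let $\dot{\bar x}=\bar f(\bar x,u)$, $\bar y=\bar h(\bar x)$ be a model of dimension $\bar n$, whose data carry a bar. Suppose that the system and the model satisfy the strip condition, and put $\tilde k:=\min\{k,\bar k\}$. Their *contact classes match* if
$$
h\circ\pi-\bar h\circ\bar\pi=O(\|\omega\|^b)\quad\text{for every } b\in(0,\tilde k). \tag{2.3}
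$$
This property does not depend on the $\mathcal C^1$ solutions $\pi,\bar\pi$ [15, Corollary 4.5 and Definition 5.8].

**Definition 2.2.** The system and the exosystem are *nonresonant* if
$$
j\operatorname{Re}\mu\notin\operatorname{Re}\Lambda(S)\qquad\text{for all }\mu\in\sigma(A),\ j\in\mathbb Z_{>0}. \tag{2.4}
$$

If $k=\infty$, no element of $\operatorname{Re}\Lambda(S)$ has the sign of $\operatorname{Re}\mu$, so (2.4) holds. For arbitrary $S$, the condition excludes only countably many values of $\operatorname{Re}\mu$. It is inherited by parallel interconnections, and by every matrix whose spectrum lies in $\sigma(A)-\Lambda(S)$.

Nonresonance gives existence without the strip condition. The next statement is of the type going back to Takens [20]. Appendix A contains a proof.

**Proposition 2.3.** *If the data are smooth and nonresonant, then (2.2) has a local $\mathcal C^N$ solution for every $N\in\mathbb Z_{>0}$.*

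For analytic nonresonant data, define the *ideal of relations*
$$
I:=\{g\in\mathcal O:\ g(\omega,\hat q(\omega))=0\}.
$$
It satisfies $XI\subset I$, because the graph of $\hat q$ is invariant. Equality of two formal moments says that $h(x)-\bar h(\bar x)$ is a relation of the parallel interconnection. Our problem is to find true solutions that satisfy all relations, and to recognize a polynomial relation from finitely many coefficients.

## 3. Analytic lifts and exact relations

The usual construction of invariant manifolds uses cutoff functions, which destroy the invariance of the zero set of $I$. This set may be singular, so one cannot simply restrict the construction to it. We parametrize a part of it by another system.

**Definition 3.1.** An *analytic lift* consists of an integer $r\ge0$ and analytic maps $G(\omega,z)\in\mathbb R^r$ and $P(\omega,z)\in\mathbb R^n$, with $z\in\mathbb R^r$, that vanish at the origin and satisfy
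$$
D_\omega P\,s+D_zP\,G=F(\omega,P),\qquad \sigma(D_zG(0,0))\subset\sigma(A)-\Lambda(S). \tag{3.1}
$$

The first condition says that $P$ maps trajectories of $\dot z=G(\omega,z)$ to trajectories of the system. The second makes the lifted system nonresonant whenever the original one is.

**Theorem 3.2.** *Let the system and the exosystem be analytic and nonresonant. Then there is an analytic lift such that, for every $g\in\mathcal O$,*
$$
g(\omega,\hat q(\omega))=0\quad\Longleftrightarrow\quad g(\omega,P(\omega,z))\equiv0 .
$$

**Corollary 3.3.** *Under the same hypotheses, for every $N\in\mathbb Z_{>0}$ there is a local $\mathcal C^N$ solution $\pi$ of (2.2) such that $g(\omega,\pi(\omega))$ vanishes near the origin for every $g\in I$.*

*Proof.* Proposition 2.3 gives a $\mathcal C^N$ solution $\zeta$ of the invariance equation for $G$. Take $\pi(\omega):=P(\omega,\zeta(\omega))$. ∎

### 3.1. Vector fields that preserve the relations

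The definitions in this subsection apply to convergent and to formal series. For an ideal $J$, let
$$
\mathfrak G(J):=\{\xi:\ \xi J\subset J\}.
$$
This is a finitely generated module of vector fields, closed under brackets. Suppose that $J\subset(x)$, and define
$$
\mathsf n(\xi):=\xi^x(\omega,0),\qquad \mathcal N:=\mathsf n(\mathfrak G(J)).
$$
Thus $\mathcal N$ is the module of normal components along $\{x=0\}$. If $\mathsf n(\eta)=0$, a direct computation gives
$$
\mathsf n([\eta,\xi])=\mathcal L_\eta\mathsf n(\xi),\qquad 
\mathcal L_\eta v:=Dv\,\eta^\omega(\omega,0)-D_x\eta^x(\omega,0)v. \tag{3.2}
$$
If in addition $\eta\in\mathfrak G(J)$ and $\eta(0)=0$, then $\mathcal L_\eta$ preserves $\mathfrak m^i\mathcal N$ for every $i\ge0$.

Write $S_\eta:=D_\omega\eta^\omega(0)$ and $A_\eta:=D_x\eta^x(0)$. On $\mathbb R^n$-valued series modulo $\mathfrak m^j$, the operator $\mathcal L_\eta$ is block triangular, with homological operators on the diagonal. Hence
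$$
\sigma(\mathcal L_\eta \bmod \mathfrak m^j)\subset\Lambda(S_\eta)-\sigma(A_\eta). \tag{3.3}
$$

**Lemma 3.4.** *In either the convergent or the formal setting, let $J\subset(x)$. Let $U\in\mathfrak G(J)$ satisfy $U(0)=0$ and $\mathsf n(U)\in\mathfrak m^2\mathcal N$. Then there are a map $E(\omega,z)=(\omega,P(\omega,z))$ and a vector field $\tilde U$ in $(\omega,z)$ such that*

**(a)** *$P(\omega,0)=0$, and $g\circ E=0$ for all $g\in J$;*

**(b)** *$DE\,\tilde U=U\circ E$;*

**(c)** *$\tilde U(0)=0$ and $D\tilde U(0)=\left[\begin{smallmatrix}S_U&*\\0&B\end{smallmatrix}\right]$, with $\sigma(B)\subset\sigma(A_U)-\Lambda(S_U)$.*

The proof is in Appendix B. The map $E$ is obtained by exponentiating generators, as in the bi-submersions of Androulidakis and Skandalis [1]. The additional point needed here is the spectral statement (c).

### 3.2. An analytic substitute for the formal solution

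Lemma 3.4 applies to $X$ along the graph of $\hat q$, but gives only a formal lift there. We need an analytic graph along which it applies. We obtain one as an invariant graph of an auxiliary vector field that almost commutes with $X$. The use of the Jordan decomposition of a derivation together with Artin's theorem goes back to Saito [18].

Two classical theorems are used.

- *Artin's theorem* [2]. If a finite system of polynomial equations with coefficients in $\mathcal O$ has a solution in $\hat{\mathcal O}$, then it has a solution in $\mathcal O$ that agrees with the given one modulo any prescribed power of $\mathfrak m$.
- *The Poincaré–Lyapunov theorem with parameters* (see [5]). Let $Y_c$ be an analytic family of vector fields with $Y_c(0)=0$. Suppose that $\sigma(DY_0(0))=\Sigma_1\cup\Sigma_2$ is real, that $\Sigma_1\subset(0,\infty)$, and that no nonempty sum of elements of $\Sigma_1$ lies in $\Sigma_2$. Then, for small $c$, the field $Y_c$ has an invariant manifold tangent to the spectral subspace that continues $\Sigma_1$. This manifold is analytic jointly in the state and in $c$.

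After replacing $x$ by $x-D\hat q(0)\omega$, we may assume that $DX(0)=\operatorname{diag}(S,A)$ and $\operatorname{ord}\hat q\ge2$. Put $\mathfrak G:=\mathfrak G(I)$ and $\hat{\mathfrak G}:=\hat{\mathcal O}\mathfrak G$. If $g_1,\dots,g_m$ generate $I$, then $\mathfrak G$ is the kernel of the $\mathcal O$-linear map $\xi\mapsto(\xi g_i\bmod I)_i$. Flatness therefore gives $\hat{\mathfrak G}=\mathfrak G(I\hat{\mathcal O})$.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.2, there are $Y\in\mathfrak G$ and an analytic map $p$ with $\operatorname{ord}p\ge2$ such that*

**(a)** *$Y(0)=0$, $DY(0)=\operatorname{diag}(S_Y,A_Y)$, and $\sigma(A_Y)\cap\Lambda(S_Y)=\varnothing$;*

**(b)** *$[Y,X]\in\mathfrak m^2\hat{\mathfrak G}$;*

**(c)** *the graph of $p$ is invariant under $Y$, and $g(\omega,p(\omega))=0$ for all $g\in I$.*

*Proof.* **Step 1: new eigenvalues.** Consider the finite-dimensional $\mathbb Q$-vector space spanned by the real parts of the eigenvalues of $S$ and $A$. By (2.4), no $\operatorname{Re}\mu$ lies in the rational cone generated by $\operatorname{Re}\sigma(S)$. For each $\mu\in\sigma(A)$, Farkas' lemma gives a $\mathbb Q$-valued linear form $\phi_\mu$ that is nonnegative on this cone and negative at $\operatorname{Re}\mu$. Choose positive numbers $\tau_\mu$ that are linearly independent over $\mathbb Q$, and set
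$$
\psi(\kappa):=\sum_\mu\tau_\mu\phi_\mu(\operatorname{Re}\kappa).
$$
Then $\psi$ is additive, and $\psi\ge0$ on $\Lambda(S)$. An equality $\psi(\mu)=\psi(\kappa)$ with $\kappa\in\Lambda(S)$ would force $\phi_\mu(\operatorname{Re}\mu)=\phi_\mu(\operatorname{Re}\kappa)\ge0$. Hence
$$
\psi(\sigma(A))\cap\psi(\Lambda(S))=\varnothing. \tag{3.4}
$$

**Step 2: a formal symmetry.** The field $X$ acts as a derivation on the complexification of $\hat{\mathcal O}/\mathfrak m^j$. Its generalized eigenspaces satisfy $H_\kappa H_{\kappa'}\subset H_{\kappa+\kappa'}$. Let $\hat Y$ act on $H_\kappa$ as multiplication by $\psi(\kappa)$. This is a derivation because $\psi$ is additive, and it is real because $\psi(\bar\kappa)=\psi(\kappa)$. The definitions are compatible as $j$ varies, so they give a formal vector field $\hat Y$. By (3.4), it has the properties listed in (a).

Modulo each $\mathfrak m^j$, the operator $\hat Y$ is a polynomial in $X$. It therefore commutes with $X$ and, by Krull's theorem, preserves every $X$-invariant ideal. In particular, $\hat Y\in\hat{\mathfrak G}$, and $\hat Y$ is tangent to the graph of $\hat q$.

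Split $\omega=(c,v)$ along the kernel and the range of the semisimple matrix $S_{\hat Y}$, and put $w:=(v,x)$. Eigenfunctions of $\hat Y$ that lift an eigenbasis of $\mathfrak m/\mathfrak m^2$ are formal coordinates in which $\hat Y$ is linear. Hence the ideal generated by the components of $\hat Y$ is prime of height $\dim w$. The components $\hat Y^w$ have independent linear parts, so they generate a prime of the same height. The two ideals coincide, and $\hat Y^c=\hat M\hat Y^w$ for some formal matrix $\hat M$.

**Step 3: approximation.** Write $\hat Y=\sum\hat a_i\eta_i$, where the $\eta_i$ generate $\mathfrak G$. Apply Artin's theorem to the equation
$$
\sum a_i\eta_i^c=M\sum a_i\eta_i^w
$$
in the unknowns $a_i$ and $M$. We obtain $Y=\sum a_i\eta_i\in\mathfrak G$ with
$$
Y-\hat Y\in\mathfrak m^2\hat{\mathfrak G},\qquad Y^c=MY^w .
$$
The first property gives (a). It also gives (b), because $[X,\mathfrak m^2\hat{\mathfrak G}]\subset\mathfrak m^2\hat{\mathfrak G}$.

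By the second property, $\{Y^w=0\}$ is an analytic manifold of equilibria. It is parametrized by $c$ and tangent to the $c$-space. Apply the Poincaré–Lyapunov theorem at these equilibria, with $\Sigma_1$ the set of positive eigenvalues of $S_Y$. The remaining eigenvalues lie in $\{0\}\cup\psi(\sigma(A))$, so the hypothesis follows from (3.4). The union of the resulting manifolds is an analytic $Y$-invariant graph $x=p(\omega)$ with $\operatorname{ord}p\ge2$.

**Step 4: the graph satisfies the relations.** Use $x-\hat q(\omega)$ as a formal coordinate in place of $x$. Then $I\hat{\mathcal O}\subset(x)$ and $\mathsf n(Y)=\mathsf n(Y-\hat Y)\in\mathfrak m^2\mathcal N$. The formal version of Lemma 3.4 gives $E$ and $\tilde Y$, with
$$
\sigma(B)\subset\sigma(A_Y)-\Lambda(S_Y).
$$
By (a), this set is disjoint from $\Lambda(S_Y)$. By Lemma 2.1, $\tilde Y$ has a formal invariant graph of order at least two. Its image under $E$ is a formal $Y$-invariant graph of order at least two on which $I$ vanishes. By the uniqueness in Lemma 2.1, this image is the graph of $p$. ∎

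*Proof of Theorem 3.2.* Take $Y$ and $p$ from Lemma 3.5, and use $x-p(\omega)$ as an analytic coordinate in place of $x$. Then $I\subset(x)$ and $\mathsf n(Y)=0$. By (3.2) and Lemma 3.5(b),
$$
\mathcal L_Y\mathsf n(X)\in\mathfrak m^2\mathcal N+\mathfrak m^j\mathcal O_\omega^n\qquad\text{for every }j .
$$
By (3.3), $\mathcal L_Y$ is invertible on the finite-dimensional space $\mathcal O_\omega^n/\mathfrak m^j\mathcal O_\omega^n$. It preserves the image of $\mathfrak m^2\mathcal N$, so its inverse does too. Thus $\mathsf n(X)\in\mathfrak m^2\mathcal N+\mathfrak m^j\mathcal O_\omega^n$ for every $j$, and Krull's theorem gives $\mathsf n(X)\in\mathfrak m^2\mathcal N$.

The convergent version of Lemma 3.4 now applies to $U=X$. The $\omega$-component of $DE\,\tilde X=X\circ E$ shows that $\tilde X=(s(\omega),G(\omega,z))$. Returning to the original coordinate $x$, we obtain an analytic lift on which every $g\in I$ vanishes.

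Conversely, the lifted system has a formal solution $\hat z$, and $P(\omega,\hat z(\omega))=\hat q(\omega)$ by uniqueness. So $g(\omega,P)\equiv0$ implies $g\in I$. ∎

*Remark 3.6.* The cascade structure was used only to write $\tilde X=(s,G)$. The construction of $E$ and $\tilde X$ applies to every analytic vector field whose linear part $\operatorname{diag}(S,A)$ satisfies (2.4). In particular, every analytic vector field has, at an equilibrium and for each $N$, a $\mathcal C^N$ center manifold that satisfies all analytic relations of the formal center manifold. It is the image under $E$ of a center manifold of $\tilde X$. Stable and unstable directions may both be present.

## 4. Finite determinacy for polynomial systems

**Theorem 4.1.** *Let $s$, $F$, and the scalar function $g$ be polynomial of degree at most $d$, and let $\sigma(A)\cap\Lambda(S)=\varnothing$.*

**(a)** *There is an integer $N_*$, depending only on $n$, $\nu$, and $d$, such that*
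$$
\operatorname{ord}g(\omega,\hat q(\omega))>N_*\quad\Longrightarrow\quad g(\omega,\hat q(\omega))=0 .
$$

**(b)** *Suppose in addition that*
$$
\sigma(A)\cap\operatorname{span}_{\mathbb Q}\sigma(S)=\varnothing. \tag{4.1}
$$
*Then the implication holds with $N_*=(n^2+1)^{n^2}d^{\,n+1}$.*

Condition (4.1) holds whenever $\sigma(S)\subset i\mathbb R$ and $A$ is hyperbolic. For each $S$, it holds for almost every $A$. Example 1 shows that the exponent $n+1$ cannot be lowered.

*Proof of part (a).* Let $\vartheta$ be the vector of coefficients of $(s,F,g)$. By the recursion for $\hat q$ and Cramer's rule, the coefficient of $\omega^\alpha$ in $g(\omega,\hat q)$ is a polynomial $Q_\alpha(\vartheta)$ divided by a product of determinants of homological operators. These determinants are nonzero by hypothesis. By Hilbert's basis theorem, the $Q_\alpha$ with $|\alpha|\le N_*$ generate the ideal of all the $Q_\alpha$, for some $N_*$. ∎

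For part (b), we intersect hypersurfaces and keep track of Samuel multiplicities, following the scheme of Nesterenko [14] in the form given by Binyamini [4]. Lemma 4.2 controls the degrees, and Lemma 4.3 takes the place of the D-property.

### 4.1. Reduction to a formal curve

Substitute $\omega=\rho\theta$, with a scalar amplitude $\rho$ and indeterminates $\theta_1,\dots,\theta_\nu$. Let $\mathbb K$ be the algebraic closure of $\mathbb C(\theta)$. It is isomorphic to $\mathbb C$ as an abstract field, so complex algebraic geometry applies to $R:=\mathbb K[\rho,x]$. Define a derivation of $R$, again denoted by $X$, by
$$
X\rho=0,\qquad Xx=F(\rho\theta,x),\qquad Xa=\sum_i\frac{\partial a}{\partial\theta_i}\,\frac{s_i(\rho\theta)}{\rho}\quad(a\in\mathbb K).
$$
It raises the degree in $(\rho,x)$ by at most $d-1$. On $\mathbb K$ it reduces modulo $\rho$ to $\partial:=\sum_i(S\theta)_i\,\partial/\partial\theta_i$. It extends termwise to power series in $\rho$, and it does not lower their order.

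The curve $q(\rho):=\hat q(\rho\theta)$ satisfies $Xq=F(\rho\theta,q)$. For $b\in R$, write $b(q):=b(\rho,q(\rho))$. Then $(Xb)(q)=X(b(q))$.

Put $g_0:=g(\rho\theta,x)$ and $N:=\operatorname{ord}g_0(q)=\operatorname{ord}g(\omega,\hat q)$. We may assume $1\le N<\infty$, and we must bound $N$. Let
$$
\mathfrak b:=\{b\in R:\ \operatorname{ord}b(q)\ge N\}.
$$
Since $R/\mathfrak b\cong\mathbb K[\rho]/(\rho^N)$, every ideal that contains $\mathfrak b$ is defined by a lower bound on $\operatorname{ord}b(q)$, and is therefore $X$-invariant. Hence
$$
X\mathfrak p\subset\mathfrak p+\mathfrak b\qquad\text{for every ideal }\mathfrak p\subset R. \tag{4.2}
$$

Call a prime $\mathfrak p$ *admissible* if $g_0\in\mathfrak p\subset(\rho,x)$ and $\rho\notin\mathfrak p$. Such a prime has height at most $n$ and meets $\mathbb K[\rho]$ only in zero. A *branch* of $\mathfrak p$ is a vector $\zeta(\rho)$ of Puiseux series of positive order such that $b(\rho,\zeta(\rho))=0$ for all $b\in\mathfrak p$.

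**Lemma 4.2.** *Let $\mathfrak p$ be admissible, and let $0\ne\mathfrak c\subset\mathfrak p$ be generated in degrees at most $d'$. Then there are $b_1,\dots,b_m\in\mathfrak p$ of degree at most $nd'$ that generate a radical ideal of $R_{\mathfrak p}$ containing $\mathfrak c$.*

**Lemma 4.3.** *Assume (4.1). Let $\mathfrak u$ be an admissible $X$-invariant prime of height $i$. Let $b_1,\dots,b_m\in\mathfrak u$, and let $\Delta$ be an $i\times i$ minor of $D_xb$. Then every branch $\zeta$ of $\mathfrak u$ satisfies*
$$
\operatorname{ord}(\zeta-q)\le\operatorname{ord}\Delta(q).
$$

These lemmas are proved in Appendices C and D.

### 4.2. The intersection argument

**Lemma 4.4.** *Assume (4.1), and let $V$ be the variety of an admissible prime $\mathfrak p$. There is $\chi\in R\setminus\mathfrak p$ of degree at most $d_*:=(n^2+1)^nd$ that is integral over the ideal $\mathfrak b$ in the local ring $\mathcal O_{V,0}$.*

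*Proof.* Put $d_i:=(n^2+1)^{i-1}d$. Suppose that $\mathfrak c_i\subset\mathfrak p$ contains $g_0$, is generated in degrees at most $d_i$, and has height at least $i$ in $R_{\mathfrak p}$. For $i=1$, take $\mathfrak c_1=(g_0)$. We construct either $\chi$, of degree at most $d_{i+1}$, or an ideal $\mathfrak c_{i+1}$ of the same kind. Since $\mathfrak p$ has height at most $n$, the first alternative occurs for some $i\le n$.

Apply Lemma 4.2 to $\mathfrak c_i$. The polynomials $b_j$, the polynomials $Xb_j$, and the $i\times i$ minors of $D_xb$ all have degree at most $d_{i+1}$. If some $Xb_j\notin\mathfrak p$, take $\chi=Xb_j$ and use (4.2). Otherwise
$$
\mathfrak c':=(g_0,b_1,\dots,b_m,Xb_1,\dots,Xb_m)\subset\mathfrak p .
$$
If $\mathfrak c'$ has height greater than $i$ in $R_{\mathfrak p}$, take $\mathfrak c_{i+1}=\mathfrak c'$.

In the remaining case, let $\mathfrak u$ be any prime of height $i$ with $\mathfrak c'\subset\mathfrak u\subset\mathfrak p$. It is admissible. It is minimal over the radical ideal $(b)R_{\mathfrak p}$, so the $b_j$ generate $\mathfrak uR_{\mathfrak u}$. Since $Xb_j\in\mathfrak u$, the prime $\mathfrak u$ is $X$-invariant. By the Jacobian criterion over $\mathbb K(\rho)$, some $i\times i$ minor of $D_xb$ lies outside $\mathfrak u$. If all these minors lie in $\mathfrak p$, adjoining them to $\mathfrak c'$ therefore gives $\mathfrak c_{i+1}$.

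Otherwise take a minor $\chi=\Delta\notin\mathfrak p$. By the valuative criterion [12], it suffices to show that along every arc in $(V,0)$ the order of $\Delta$ is at least that of $\mathfrak b$. The completion of $\mathfrak b$ contains the components of $x-q(\rho)$.

An arc on which $\rho\not\equiv0$ is a branch $\zeta$ of $\mathfrak p$, and hence of $\mathfrak u$. Lemma 4.3 gives
$$
\operatorname{ord}\Delta(\zeta)\ge\min\{\operatorname{ord}\Delta(q),\operatorname{ord}(\zeta-q)\}=\operatorname{ord}(\zeta-q),
$$
as required. Such an arc exists, so $\Delta(0,0)=0$. This also settles the arcs in $\{\rho=0\}$, because $\mathfrak b+(\rho)=(\rho,x)$. ∎

*Proof of Theorem 4.1(b).* For an irreducible variety $V$ with $0\in V\subset\{g_0=0\}$, let $e(V):=e(\mathfrak b,\mathcal O_{V,0})$ be the Samuel multiplicity. We show by induction on $\dim V$ that
$$
e(V)\le d_*^{\dim V}\deg V. \tag{4.3}
$$

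If $V\subset\{\rho=0\}$, which includes the case $\dim V=0$, then $\mathfrak b$ generates the maximal ideal of $\mathcal O_{V,0}$. So $e(V)$ is the multiplicity of $V$ at the origin, and it is at most $\deg V$.

Otherwise take $\chi$ from Lemma 4.4. Let $\sum m_WW$ be the part of the intersection cycle of $V$ with $\{\chi=0\}$ that passes through the origin. Then
$$
e(V)=e(\mathfrak b+(\chi),\mathcal O_{V,0})\le e(\mathfrak b,\mathcal O_{V,0}/(\chi))=\sum m_We(W).
$$
The first equality holds because adjoining an integral element preserves the multiplicity. The inequality holds because passing to the quotient by a parameter that lies in the ideal does not decrease it. The last equality is the associativity formula. See [13, Theorems 14.13, 14.9, and 14.7]. Bézout's inequality gives $\sum m_W\deg W\le d_*\deg V$, and (4.3) follows.

In the Cohen–Macaulay ring $\mathbb K[[\rho,x]]/(g_0)$, the ideal $\mathfrak b$ is generated by the system of parameters $x-q(\rho)$. Its multiplicity therefore equals its colength $N$ [13, Theorem 17.11]. Summing (4.3) over the components of $\{g_0=0\}$ through the origin, with their multiplicities, gives
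$$
N\le d_*^{\,n}\,d=(n^2+1)^{n^2}d^{\,n+1}.\qquad∎
$$

## 5. Consequences for nonlinear moments

### 5.1. Matching of contact classes and exact matching

**Theorem 5.1.** *Let the system, the model, and the exosystem be analytic, and let both the system and the model satisfy (2.4). The following are equivalent.*

**(i)** *The formal moments are equal.*

**(ii)** *The parallel interconnection has an analytic lift $(G,(P,\bar P))$ with $h\circ P\equiv\bar h\circ\bar P$.*

**(iii)** *For every $N$, there are $\mathcal C^N$ solutions with $h\circ\pi=\bar h\circ\bar\pi$ near the origin.*

*Suppose also that both satisfy the strip condition and that one of the following holds:*

- *$\tilde k=\infty$;*
- *$s,F,\bar F,h,\bar h$ are polynomial of degree at most $d$, and $\tilde k>N_*$, where $N_*$ is the bound of Theorem 4.1 for the parallel interconnection, of dimension $n+\bar n$.*

*Then (i)–(iii) are also equivalent to each of the following.*

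**(iv)** *There are $\mathcal C^1$ solutions with $h\circ\pi=\bar h\circ\bar\pi$ near the origin.*

**(v)** *The contact classes match.*

*Proof.* Theorem 3.2, applied to the parallel interconnection and to the components of $h(x)-\bar h(\bar x)$, gives (i)$\Rightarrow$(ii). Proposition 2.3, applied to $G$, gives (ii)$\Rightarrow$(iii). Taking Taylor polynomials gives (iii)$\Rightarrow$(i). The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(v) are immediate.

Assume (v). Then (2.3) holds for the $\mathcal C^N$ solutions of Proposition 2.3, with $N$ arbitrary. Hence the difference of the formal moments has order at least $\tilde k$. This gives (i), directly if $\tilde k=\infty$ and by Theorem 4.1 in the polynomial case. ∎

### 5.2. The steady-state setting

Call the exosystem *neutrally stable* if the origin is stable in both directions of time. Then $\sigma(S)\subset i\mathbb R$, and the origin has arbitrarily small invariant neighborhoods. If $A$ is hyperbolic, the germ of a $\mathcal C^1$ solution is unique [15, Proposition 4.7 and Lemma E.1]. Conditions (2.4) and (4.1) both hold.

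**Corollary 5.2.** *Let the data be analytic, the exosystem neutrally stable, and $A$ hyperbolic. Let $\pi$ be the unique solution of (2.2).*

**(a)** *If the formal moment converges, then $h\circ\pi$ is its sum near the origin, even if $\hat q$ diverges. In particular, a flat moment vanishes near the origin.*

**(b)** *Every analytic partial differential equation satisfied by $\hat q$ is satisfied by $\pi$ near the origin.*

**(c)** *Let $A$ be Hurwitz, and let an analytic model with $\bar A$ Hurwitz match the contact class. Then $y(t)-\bar y(t)\to0$ exponentially for all sufficiently small initial states. If the data are polynomial of degree at most $d$, it suffices that the Taylor coefficients of the two moments agree up to degree $(m^2+1)^{m^2}d^{\,m+1}$, where $m=n+\bar n$.*

*Proof.* By uniqueness, $\pi$ is the solution of Corollary 3.3 for every $N$. For (a), apply that corollary to the difference between $h(x)$ and the sum of the formal moment.

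For (b), differentiate (2.2). Along the flow of the exosystem, $J:=D\pi$ satisfies
$$
\dot J=D_xF(\omega,\pi)J-J\,Ds(\omega)+D_\omega F(\omega,\pi).
$$
Thus $(\pi,J-J(0))$ solves an analytic invariance equation. Its linear part is block triangular, with the hyperbolic blocks $A$ and $J\mapsto AJ-JS$. Iterate this construction and apply Corollary 3.3, together with uniqueness.

For (c), Theorems 4.1 and 5.1 give $h\circ\pi=\bar h\circ\bar\pi$. Both graphs attract exponentially [15, Proposition 4.7(d)]. ∎

*Remark 5.3.* The same argument applies to a regulation error $g(\omega,x)$. Suppose that the closed loop has $n$ states and is exponentially stable, that the exosystem is neutrally stable, and that all data have degree at most $d$. If the controller regulates to order $(n^2+1)^{n^2}d^{\,n+1}$ in the sense of [9], then it achieves exact local regulation. This concerns a given controller. It does not assert that the regulator equations are solvable.

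## 6. Illustrative examples

**Example 1 (the exponent and the threshold).** Let $\epsilon=0$, or let $\epsilon\in(0,1)$ be irrational. Consider $\dot\omega=-\epsilon\omega$, $u=\omega$, and
$$
\dot x_1=-x_1+u^d,\qquad \dot x_i=-x_i+x_{i-1}^d\quad(2\le i\le n),\qquad y=x_n^d .
$$
Conditions (2.4) and (4.1) hold, and $k=1/\epsilon$. The formal solution is $\hat q_i=a_i\omega^{d^i}$, where $a_0=1$ and $a_i=a_{i-1}^d/(1-\epsilon d^i)$. The formal moment is nonzero and has order $d^{n+1}$. Thus the exponent in Theorem 4.1(b) is optimal.

If $k<d^{n+1}$, the contact class of this system matches that of the model $\dot{\bar x}=-\bar x$, $\bar y=0$. Exact matching is impossible, since $\pi_n\equiv0$ would successively force $\pi_{n-1},\dots,\pi_1$, and $u$ to vanish. So Theorem 5.1 needs a lower bound on $\tilde k$ that grows at least like $d^{n+1}$.

**Example 2 (a common lift).** Let $\dot\omega_1=\dot\omega_2=0$, $\dot\omega_3=-\omega_3^2$, and $u=\omega$. Consider the two systems of saddle type
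$$
\begin{aligned}
\dot x_1&=-x_1+u_1u_3,&\quad \dot x_2&=x_2-u_2,&\quad y&=x_1x_2,\\
\dot{\bar x}_1&=-\bar x_1+u_2u_3,&\quad \dot{\bar x}_2&=\bar x_2-u_1,&\quad \bar y&=\bar x_1\bar x_2 .
\end{aligned}
$$
Here $\tilde k=\infty$, and both formal moments equal the divergent series $\omega_1\omega_2\sum_{j\ge1}(j-1)!\,\omega_3^j$. A common lift is
$$
\dot z=-z+\omega_3,\qquad P=(\omega_1z,\omega_2),\qquad \bar P=(\omega_2z,\omega_1).
$$
Its image lies in the cone $\omega_2x_1=\omega_1\bar x_1$, which is singular at the origin.

Not every pair of solutions matches. One may add to $\pi_1$ the function that equals $e^{-1/\omega_3}$ for $\omega_3>0$ and zero otherwise, and this changes $h\circ\pi$. The lift selects the two solutions jointly.

**Example 3 (analyticity is needed).** For $\dot\omega=0$, $u=\omega$, and $\dot x=-x+u$, the only solution is $\pi(\omega)=\omega$. The smooth output $h(x)=e^{-1/x^2}$ has zero formal moment, but its moment is nonzero at every $\omega\ne0$.

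## 7. Conclusion

For nonresonant analytic systems, equality of formal moments is equivalent to the existence of a common analytic lift, and it yields exact local matching. For polynomial data it can be checked on finitely many coefficients. The notion of matching introduced in [15] therefore coincides with the classical one for analytic systems with $\tilde k=\infty$, and for nonresonant polynomial systems with $\tilde k>N_*$.

Three questions are not settled here. The first is whether a large finite spectral ratio implies exact matching for polynomial systems that violate (2.4). The second is to make Theorem 4.1(a) explicit without (4.1). The third is the true dependence of $N_*$ on $n$, since only the exponent of $d$ has been shown to be optimal.

## Appendix A. Proof of Proposition 2.3

We reduce the statement to the gap theorem: if the strip condition holds with $k>N$ and the data have sufficiently many derivatives, then a $\mathcal C^N$ solution exists. See [8], or the proof of [15, Theorem 3.2], which uses finitely many derivatives.

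Fix a large integer $M$, depending only on $N$ and the spectra. Each of the finitely many steps below loses finitely many derivatives, and the initial smoothness can be chosen arbitrarily high.

Straighten a center-stable and a center-unstable manifold of the exosystem. This gives coordinates $\omega=(c,v_+,v_-)$, along the center, unstable, and stable subspaces, in which $\{v_+=0\}$ and $\{v_-=0\}$ are invariant. Put $v=(v_+,v_-)$.

We first find $q=\sum_{j<2M}q_j(c,v)$, with $q_j$ a homogeneous polynomial of degree $j$ in $v$, whose residual $Dq\,s-F(\omega,q)$ is $O(\|v\|^{2M})$. The center manifold theorem gives $q_0$. For $j\ge1$, the vector $a$ of coefficients of $q_j$ must solve
$$
Da(c)\,s^c(c,0)=B_j(c)a+b_j(c),
$$
where $b_j$ is determined by the preceding terms and $\sigma(B_j(0))\subset\sigma(A)-\Lambda(S)$. By (2.4), $B_j(0)$ is hyperbolic. After translating $a$ by the equilibrium $-B_j(0)^{-1}b_j(0)$, the center manifold theorem solves this equation as well.

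Let $V_\pm$ be the column of monomials of degree $M$ in $v_\pm$. Every monomial of degree $2M$ in $v$ is divisible by one of these. So the residual equals $R_+V_++R_-V_-$, with matrix functions $R_\pm$ that vanish at the origin. Invariance gives $DV_\pm\,s=C_\pm(\omega)V_\pm$, where the eigenvalues of $C_\pm(0)$ are sums of $M$ unstable, respectively stable, eigenvalues of $S$.

Write $F(\omega,q+e)-F(\omega,q)=H(\omega,e)e$, with $H(0,0)=A$. Then $\pi=q+Z_+V_++Z_-V_-$ solves (2.2), provided the matrices $Z_\pm(\omega)$ solve the invariance equation of
$$
\dot Z_\pm=H(\omega,Z_+V_++Z_-V_-)Z_\pm-Z_\pm C_\pm(\omega)-R_\pm(\omega).
$$
The linear part of this system is $Z_\pm\mapsto AZ_\pm-Z_\pm C_\pm(0)$. The real parts of its eigenvalues tend to $\mp\infty$ as $M\to\infty$. For large $M$ its spectral ratio exceeds $N$, and the gap theorem applies. ∎

## Appendix B. Proof of Lemma 3.4

**The map.** Choose $\xi_1,\dots,\xi_r\in\mathfrak G(J)$ whose normal components form a basis of $\mathcal N/\mathfrak m\mathcal N$. These components generate $\mathcal N$. Let $\Phi_z^t$ be the flow of $\xi_z:=\sum z_i\xi_i$, and put
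$$
E(\omega,z):=\Phi_z^1(\omega,0).
$$
In the formal setting, the flow is defined by its Lie series, which is a power series in $z$. Clearly $E(\omega,0)=(\omega,0)$. For $g\in J$, each term of $g\circ\Phi_z^1=\sum_j\xi_z^jg/j!$ has coefficients in $J\subset(x)$. Hence $g\circ E=0$.

**Lifting vector fields.** For $\xi\in\mathfrak G(J)$, put $\langle\xi\rangle:=D\Phi_z^1(\omega,0)\,\xi(\omega,0)$. Let $\mathcal E$ be the module generated by these vectors over the series in $(\omega,z)$. We use the identities
$$
\xi\circ\Phi_z^1=D\Phi_z^1\,(\Phi_z^1)^*\xi,\qquad
\partial_{z_i}\Phi_z^1=D\Phi_z^1\int_0^1(\Phi_z^t)^*\xi_i\,dt,\qquad
(\Phi_z^t)^*\xi=\sum_{j\ge0}\frac{t^j}{j!}\operatorname{ad}_{\xi_z}^j\xi .
$$
The $j$th term of the last series is homogeneous of degree $j$ in $z$, with coefficients in $\mathfrak G(J)$. By Krull's theorem,
$$
\xi\circ E\equiv\langle\xi\rangle,\qquad \partial_{z_i}E\equiv\langle\xi_i\rangle\pmod{(z)\mathcal E}. \tag{B.1}
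$$

If $\mathsf n(\eta)=0$, then $\langle\eta\rangle=D_\omega E\,\eta^\omega(\omega,0)$. Every element of $\mathfrak G(J)$ is the sum of such an $\eta$ and a combination of the $\xi_i$. Let $\operatorname{im}DE$ be the module generated by the columns of $DE$. We have shown that
$$
\mathcal E=(\mathcal E\cap\operatorname{im}DE)+(z)\mathcal E .
$$
Nakayama's lemma gives $\mathcal E\subset\operatorname{im}DE$. By (B.1), every $\xi\in\mathfrak G(J)$ then has a lift $\tilde\xi$ with $DE\,\tilde\xi=\xi\circ E$. If $\mathsf n(\eta)=0$, the same congruence gives a lift with $\tilde\eta(\omega,0)=(\eta^\omega(\omega,0),0)$.

By hypothesis, $U=\eta+\sum a_i(\omega)\xi_i$, with $\mathsf n(\eta)=0$ and $a_i\in\mathfrak m^2$. Set
$$
\tilde U:=\tilde\eta+\sum(a_i\circ E)\tilde\xi_i .
$$
Then (b) holds. The fields $U$ and $\eta$ have the same linear part, and so do $\tilde U$ and $\tilde\eta$. This gives the triangular form in (c).

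**The spectrum.** Write $\tilde\eta^z=B(\omega)z+O(\|z\|^2)$ and $E^x=\Sigma(\omega)z+O(\|z\|^2)$. The columns of $\Sigma$ are the $\mathsf n(\xi_i)$. Comparing the terms linear in $z$ in the identity $\tilde\eta(E^x)=\eta^x\circ E$ gives
$$
\mathcal L_\eta\Sigma=-\Sigma B(\omega).
$$
Thus $-B(0)$ is the matrix of $\mathcal L_\eta$ on $\mathcal N/\mathfrak m\mathcal N$. By the Artin–Rees lemma, for large $j$ every element of $\mathcal N$ of order at least $j$ lies in $\mathfrak m\mathcal N$. So $\mathcal N/\mathfrak m\mathcal N$ is a quotient of an invariant subspace of the series modulo $\mathfrak m^j$. Now (3.3) gives $\sigma(B(0))\subset\sigma(A_U)-\Lambda(S_U)$.

Finally, use $(E^\omega(\omega,z),z)$ as new coordinates. This change fixes $z$ and is the identity on $\{z=0\}$, so it preserves (c). It brings $E$ to the form $(\omega,P)$. ∎

## Appendix C. Proof of Lemma 4.2

We use multiplier ideals [11, Chapter 9]. Vanishing theorems were used to produce hypersurfaces of low degree in [6].

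Homogenize the generators of $\mathfrak c$ to degree $d'$. This extends $\mathfrak c$ to an ideal sheaf on $\mathbb P^{n+1}$ such that $\mathfrak c(d')$ is globally generated. Take a log resolution of $\mathfrak c$ that dominates the blow-up of the variety $V$ of $\mathfrak p$. For a prime divisor $E_j$ on the resolution, let $r_j$ be the order of $\mathfrak c$ along $E_j$, and let $k_j$ be the coefficient of $E_j$ in the relative canonical divisor. Put
$$
\gamma:=\min\{(k_j+1)/r_j:\ r_j>0,\ \text{the image of }E_j\text{ contains }V\}.
$$
The divisor obtained by blowing up the generic point of $V$ has $k_j+1=\operatorname{ht}\mathfrak p$ and $r_j\ge1$. Hence $\gamma\le n$.

Let $\mathcal J$ be the multiplier ideal of $\mathfrak c^\gamma$. Its localization at $\mathfrak p$ consists of the $b\in R_{\mathfrak p}$ such that
$$
\operatorname{ord}_{E_j}b\ge\lfloor\gamma r_j\rfloor-k_j
$$
for all $E_j$ whose image contains $V$. The right-hand side equals $1$ when $E_j$ attains the minimum, and is at most $0$ otherwise. So this localization is a nonempty intersection of primes that contain $\mathfrak c$. It is therefore proper and radical, and it contains $\mathfrak c$.

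Nadel's vanishing theorem [11, Section 9.4] gives $H^i(\mathbb P^{n+1},\mathcal J(e))=0$ for $i>0$ whenever $e+n+2>\gamma d'$. In particular, $H^i(\mathcal J(nd'-i))=0$ for $1\le i\le n+1$. By Castelnuovo–Mumford regularity, $\mathcal J(nd')$ is globally generated. Take for the $b_j$ a basis of its sections, dehomogenized. ∎

## Appendix D. Proof of Lemma 4.3

Let $\delta$ be the least order at $q$ of an $i\times i$ minor of $D_xb$. It suffices to show $\operatorname{ord}(\zeta-q)\le\delta$, and we may assume $\delta<\infty$. Suppose instead that $\operatorname{ord}(\zeta-q)>\delta$.

**Rescaling.** Keep only the $i$ polynomials $b_j$ that occur in a minor of order $\delta$. Let $J$ be the corresponding square submatrix of $D_xb(q)$. Substitute $x=q+\rho^\delta w$ and define
$$
\Gamma(\rho,w):=\rho^{-\delta}J^{-1}b(\rho,q+\rho^\delta w),\qquad \beta(\rho):=\Gamma(\rho,0).
$$
By Cramer's rule and the choice of $\delta$, the matrix $D_w\Gamma(\rho,0)=J^{-1}D_xb(q)$ has entries in $\mathbb K[[\rho]]$. It contains an identity block, so its value $M$ at $\rho=0$ has rank $i$. The terms of higher degree in $w$ also have coefficients in $\mathbb K[[\rho]]$, because $\rho^\delta J^{-1}$ does. The vector $w_0:=\rho^{-\delta}(\zeta-q)$ has positive order and satisfies $\Gamma(\rho,w_0)=0$. Hence $\beta\in\rho\mathbb K[[\rho]]^i$.

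It follows that the components of $\Gamma$ generate a prime of height $i$ in the regular local ring $\mathcal A:=\mathbb K[[\rho]][w]_{(\rho,w)}$. The derivation $X$ acts on $\mathcal A$, and
$$
Xw=\rho^{-\delta}\bigl(F(\rho\theta,q+\rho^\delta w)-F(\rho\theta,q)\bigr)\equiv Aw\pmod{(\rho,w)\cdot(w)}. \tag{D.1}
$$

**Invariance of the rescaled equations.** Let $\mathfrak U$ be the extension of $\mathfrak u$ to $\mathbb K((\rho))[x]=\mathbb K((\rho))[w]$. Since $\mathfrak u\cap\mathbb K[\rho]=0$, all minimal primes of $\mathfrak U$ have height $i$. One of them vanishes at $\zeta$. Its contraction $\mathfrak P$ to $\mathbb K[[\rho]][w]$ has height $i$, and it lies in $(\rho,w)$ because $w_0$ has positive order. Thus
$$
(\Gamma)\mathcal A\subset(\mathfrak U\cap\mathbb K[[\rho]][w])\mathcal A\subset\mathfrak P\mathcal A .
$$
The outer ideals are primes of the same height, so all three are equal. Consequently $(\Gamma)\mathcal A$ is $X$-invariant and contains $g_0$. Since $g_0(q)\ne0$, we have $\beta\ne0$. Let $\beta_0\in\mathbb K^i\setminus\{0\}$ be its leading coefficient.

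Write $X\Gamma=C\Gamma$, with $C$ a matrix over $\mathcal A$, and put $C_0:=C(0,0)$. Set $w=0$ in this identity and take leading coefficients. Then reduce the same identity modulo $(\rho)+(w)^2$. By (D.1), these two operations give
$$
\partial\beta_0=C_0\beta_0,\qquad \partial M+MA=C_0M. \tag{D.2}
$$

**A resonance.** Choose a basis $e_1,\dots,e_n$ of $\mathbb C^n$ in which $A$ is upper triangular, with diagonal entries $\mu_j$. Put $\nabla:=\partial-C_0$. By (D.2), $\nabla\beta_0=0$ and $\nabla(Me_j)=-MAe_j$. So the spaces
$$
T_j:=\operatorname{span}_{\mathbb K}\{Me_1,\dots,Me_j\}
$$
are invariant under $\nabla$, and $T_n=\mathbb K^i$. Take the least $j$ with $\beta_0\in T_j$. Then $Me_j\notin T_{j-1}$, and $\beta_0\equiv\gamma Me_j\pmod{T_{j-1}}$ for some $\gamma\in\mathbb K\setminus\{0\}$. Applying $\nabla$ gives $\partial\gamma=\mu_j\gamma$.

The conjugates of $\gamma$ over $\mathbb C(\theta)$ satisfy the same equation. If there are $e$ of them, their product is a quotient $Q_1/Q_2$ of coprime polynomials, and
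$$
Q_2\,\partial Q_1-Q_1\,\partial Q_2=e\mu_jQ_1Q_2 .
$$
Hence $Q_1$ divides $\partial Q_1$, and $Q_2$ divides $\partial Q_2$. Since $\partial$ does not raise degrees, both polynomials are eigenvectors of $\partial$. Their eigenvalues lie in $\Lambda(S)$. Thus $e\mu_j\in\Lambda(S)-\Lambda(S)$, which contradicts (4.1). ∎
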